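# An Amortized Characterization of Minimax Regret in Supervised Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential minimax dimension decides whether a problem with bounded loss is online learnable, but it does not determine the rate. We ask what it measures when many copies of a problem are played in parallel and their losses are averaged, an operation that leaves the regret unchanged. We identify the limit exactly. Whenever the adversary has a way to pass, this *amortized* dimension determines the minimax regret within a factor of 2 at every horizon. Under a mild condition, passing can be allowed without changing the regret. The amortized dimension also characterizes learnability for unbounded losses with finite one-round regret, where the original dimension fails.

## 1 Introduction

A supervised online learning problem is a tuple $P=(\mathcal X,\mathcal Y,\mathcal Z,\mathcal H,\ell)$. In each of $T$ rounds, a learner is shown an instance $x_t$ and commits to a probability measure $\mu_t$ over predictions. It is then shown a label $y_t$ and pays its expected loss. Its regret is its total loss minus that of the best hypothesis in $\mathcal H\subseteq\mathcal Z^{\mathcal X}$. We write $R_T$ for the minimax regret.

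Raman, Subedi and Tewari (2023, 2025) attached to every such problem a *sequential minimax dimension* (SMdim). At scale $\gamma$, it is the number $\mathsf{SM}_\gamma$ of consecutive rounds in which an adversary can make the learner lose at least $\gamma$ to a single hypothesis. They proved that a problem with bounded loss is learnable exactly when this number is finite at every scale. For losses in $[0,1]$, they showed that the regret is at least $\gamma\,\mathsf{SM}_\gamma$ at horizon $\mathsf{SM}_\gamma$, and that
$$R_T\le \gamma T+\mathsf{SM}_\gamma+4\sqrt{\mathsf{SM}_\gamma\,T\ln T}.$$
No analysis can make such bounds meet on every problem. Two problems can have the same SMdim at every scale while one has constant regret and the other has regret of order $\sqrt T$ (Proposition 6).

The reason is that the adversary in the SMdim must win every round, whereas large regret only requires winning on average. This suggests looking at the problem $P^n$, in which $n$ copies of $P$ are played at once and their losses are averaged. Multilabel classification with the Hamming loss is an example. The regret of $P^n$ equals that of $P$. Its SMdim can be larger, because a gain in one copy can now pay for a setback in another.

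> How does the SMdim of $P^n$ grow with $n$, and what does its limit measure?

We answer this question as follows.

(i) We prove a direct sum theorem. The limit, which we call the amortized dimension $\mathsf{ASM}_\gamma$, is the inverse function of the optimal *weighted* average regret of a single copy.

(ii) If the adversary can pass, we show that for every $T$,
$$\sup_{\gamma>0}\gamma\min\{T,\mathsf{ASM}_\gamma\}\ \le\ R_T\ \le\ \inf_{\gamma>0}\gamma\,(T+\mathsf{ASM}_\gamma).$$
The two sides are always within a factor of 2. This covers constant, logarithmic and polynomial regret alike. Without passing, we obtain bounds within a factor $1+\ln T$, and a logarithmic gap does occur.

(iii) Neither result needs a bounded loss. Whenever $R_1<\infty$, finiteness of the amortized dimension at every scale characterizes learnability. Finiteness of the SMdim does not.

(iv) For losses in $[0,1]$, we show that $\lceil 1/\gamma^2\rceil$ copies reach the limit up to constant factors in depth and scale. This number of copies is optimal up to a logarithm.

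The main step turns a guarantee for each weighting of the rounds into one adversary that wins all rounds at once. We do this by storing a linear lower bound on the value function in each copy and splitting it as play proceeds. No compactness or minimax assumption on $P$ is used.

### 1.1 Related Works

Littlestone (1988) characterized realizable online classification by a tree dimension. Ben-David et al. (2009), Daniely et al. (2011) and Hanneke et al. (2023) extended this to agnostic and multiclass problems. The Littlestone dimension is now known to determine the regret within constant factors, by Alon et al. (2021) for two labels and by Ashkezari and Ben-David (2026) for arbitrary label spaces. For the absolute loss, the sequential fat-shattering dimension plays a similar role (Rakhlin et al., 2015; Block et al., 2021). These results concern particular losses.

Exact formulas for the regret are also known. They include the stochastic dual of Abernethy et al. (2009), which relies on a minimax theorem, and the contextual Shtarkov sum for the logarithmic loss (Liu et al., 2024). To our knowledge, no shattering dimension was known to determine the regret of general losses within a constant or logarithmic factor.

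The idea that a complexity measure becomes exact after amortization comes from information theory and communication complexity (Feder et al., 1995; Braverman and Rao, 2011). In batch learning, direct sums were studied by Nachum et al. (2018) and Hanneke et al. (2024). Raman et al. (2024) and Anderson and Benedikt (2025) show that learnability passes to multioutput and averaged classes. We go in the other direction and read the regret of one copy from the dimension of many.

Our splitting argument is in the spirit of Blackwell (1956) and Aumann and Maschler (1995). Other borrowed ideas are credited where they are used.

## 2 Preliminaries

### 2.1 Notation

The sets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal H$ are nonempty, and $\Pi(\mathcal Z)$ is the set of probability measures on a fixed $\sigma$-algebra of $\mathcal Z$. The loss $\ell:\mathcal Y\times\mathcal Z\to[0,\infty)$ is measurable in its second argument. We put $\ell(y,\mu)=\mathbb E_{z\sim\mu}\ell(y,z)\in[0,\infty]$ and use $0\cdot\infty=0$.

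In $\mathbb R^T$, we write $\mathbf 1$ for the all-ones vector, $e_t$ for the unit vectors and $\Delta_T$ for the probability simplex. Vector inequalities are coordinatewise, and $a\succ b$ means strict inequality in every coordinate. Finally, $[T]=\{1,\dots,T\}$ and $u^+=\max\{u,0\}$.

### 2.2 Supervised Online Learning with Weights

A learner is a deterministic map from the past examples and the current instance to a measure $\mu_t\in\Pi(\mathcal Z)$.

**Definition 1 (Weighted regret).** For $w\in[0,\infty)^T$, let
$$R(w)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{h\in\mathcal H}\ \sum_{t=1}^T w_t\big(\ell(y_t,\mu_t)-\ell(y_t,h(x_t))\big).$$
Set $R_T=R(\mathbf 1)$, $R_0=0$ and $W_T=\inf_{w\in\Delta_T}R(w)$. We call $P$ *online learnable* if $\limsup_T R_T/T\le0$.

Thus $W_T$ is the best average regret when the learner chooses the weights of the average in advance. **We assume throughout that $R_1<\infty$.** This is automatic for bounded losses.

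**Definition 2 (Passing).** The adversary *can pass* if there is a finitely supported distribution $p$ on $\mathcal Y$ such that $\mathbb E_{y\sim p}\ell(y,z)$ does not depend on $z$.

This holds for the 0-1 loss on a finite label space and for the absolute loss on an interval. It also holds for the problem $P_\bot$ obtained from any $P$ by adding a label $\bot$ with $\ell(\bot,\cdot)=0$.

Call $P$ *admissible* if every $h\in\mathcal H$ has an instance $x$ such that $\sup_y[\ell(y,\mu)-\ell(y,h(x))]\ge0$ for all $\mu$. Examples are all problems with $\mathcal Y=\mathcal Z$ and $\ell(y,y)=0$, and all proper scoring rules on a finite outcome space.

**Lemma 1.** *The weighted regret has the following properties.*

*(a) $R$ is finite, positively homogeneous and subadditive on $[0,\infty)^T$.*

*(b) Inserting or deleting zero coordinates does not change $R(w)$. Hence $W_T$ is nonincreasing in $T$.*

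*(c) If the adversary can pass, setting a coordinate of $w$ to zero does not increase $R(w)$.*

*(d) If $P$ is admissible, then $R_T$ is nondecreasing and $R_T(P_\bot)=R_T(P)$.*

The proof is in Appendix A.

### 2.3 Combinatorial Dimensions

We state the SMdim with one margin for each level of the tree.

**Definition 3 (Sequential minimax dimension; Raman et al., 2023).** Consider a tree of depth $T$ in which each internal node carries an instance and has one outgoing edge for every $\mu\in\Pi(\mathcal Z)$, and each edge carries a label. A path $(\mu_1,\dots,\mu_T)$ then determines a stream $(x_t,y_t)_{t\le T}$. We say that $P$ *shatters* $g\in\mathbb R^T$ if there is such a tree in which every path has a hypothesis $h$ with
$$\ell(y_t,\mu_t)\ge\ell(y_t,h(x_t))+g_t\qquad\text{for all }t\in[T].$$
For $\gamma>0$, $\mathsf{SM}_\gamma(P)$ is the supremum of the $T\geq 0$ for which $P$ shatters $\gamma\mathbf 1\in\mathbb R^T$.

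A shattered tree is the same thing as a winning strategy for the adversary in a $T$-round game of perfect information. We use both descriptions.

## 3 An Amortized Combinatorial Dimension

**Definition 4 (Powers and amortized dimension).** In $P^n$, the instances, labels, predictions and hypotheses are $n$-tuples of those of $P$. Hypotheses act coordinatewise, and the loss is $\frac1n\sum_i\ell(y_i,z_i)$.

In $P^\infty$, tuples of every finite length are allowed and are read as periodic sequences. Hypotheses act coordinatewise over the least common multiple of the lengths, and the loss is averaged over a common period. The prediction space is the disjoint union of the measurable spaces $\mathcal Z^n$.

The *amortized sequential minimax dimension* of $P$ is $\mathsf{ASM}_\gamma=\mathsf{SM}_\gamma(P^\infty)$.

We write $\ell$ for the loss of every power, and $|z|$ for the length of a tuple. Let $\mu$ be a measure on the predictions of $P^\infty$. Define $\mu^{i,N}$ as the law of $z_j$, where $z\sim\mu$ and $j$ is uniform among the indices in $[N|z|]$ congruent to $i$ modulo $N$. Every label $\mathbf y$ of length $N$ satisfies
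$$\ell(\mathbf y,\mu)=\frac1N\sum_{i=1}^N\ell(y_i,\mu^{i,N}).$$
On such labels, $\mu$ therefore has the same losses as the product of the $\mu^{i,N}$. Consequently $\mathsf{SM}_\gamma(P^n)\le\mathsf{ASM}_\gamma$.

All powers, including $P^\infty$, have the same weighted regret as $P$. A learner for $P$ can be run separately in each coordinate. Conversely, a learner for a power can be fed constant tuples and its coordinates averaged.

**Theorem 2 (Direct Sum Theorem).** *Let $g\in\mathbb R^T$.*

*(i) If $P^n$ shatters $g$ for some $n\le\infty$, then $\langle w,g\rangle\le R(w)$ for all $w\ge0$.*

*(ii) If $\langle w,g\rangle\le R(w)$ for all $w\ge0$, then $P^\infty$ shatters $g-\eta\mathbf 1$ for every $\eta>0$.*

Constant margin vectors give the answer to our question:
$$W_T>\gamma\quad\Longrightarrow\quad\mathsf{ASM}_\gamma\ge T\quad\Longrightarrow\quad W_T\ge\gamma.\tag{1}$$

Unequal margins recover the regret exactly. By Lemma 1(a), $R$ has a subgradient $g$ at $\mathbf 1$. Homogeneity gives $\langle\mathbf 1,g\rangle=R_T$ and $\langle w,g\rangle\le R(w)$ for all $w\ge0$. Hence
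$$R_T=\sup\{g_1+\dots+g_T:\ P^\infty\text{ shatters }g\}.$$

### 3.1 Proof of Theorem 2

For (i), play the shattered tree against any learner for $P^n$. This produces a stream on which the weighted regret is at least $\langle w,g\rangle$. Since $P^n$ and $P$ have the same weighted regret, (i) follows.

For (ii), we first study one copy. A *position* is a stream $s$ of at most $T$ examples, or a stream of fewer than $T$ examples followed by an instance. For $w\succ0$, define values of positions by backward induction. If $s$ has $T$ examples, put
$$U_s(w)=\sup_{h\in\mathcal H}\Big(-\sum_{u=1}^T w_u\,\ell(y_u,h(x_u))\Big).$$
If $s$ has $t-1<T$ examples, put
$$U_{s,x}(w)=\inf_\mu\sup_y\big[w_t\,\ell(y,\mu)+U_{s,x,y}(w)\big],\qquad U_s(w)=\sup_xU_{s,x}(w).$$
A vector $r\in\mathbb R^T$ is a *certificate* at a position $\pi$ if, for some $\delta>0$,
$$\langle w,r+\delta\mathbf 1\rangle\le U_\pi(w)\qquad\text{for all }w\succ0.$$
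Let $K_\pi$ be the set of certificates at $\pi$.

**Lemma 3.** *Let $w\succ0$ and let $\pi$ contain $t$ labels. Then*
$$-\infty<U_\pi(w)\le R_1\sum_{u>t}w_u,\qquad U_\pi(w)=\sup_{r\in K_\pi}\langle w,r\rangle,\qquad U_\varnothing(w)\ge R(w).$$

The next lemma says that certificates survive each move on average. All its distributions are finitely supported.

**Lemma 4 (Splitting).**

*(a) If $s$ has fewer than $T$ examples and $r\in K_s$, there is a random pair $(x,r')$ with $r'\in K_{s,x}$ and $\mathbb E r'\succ r$.*

*(b) Suppose $s$ has $t-1<T$ examples, $r\in K_{s,x}$, and $M\subseteq\Pi(\mathcal Z)$ is finite and nonempty. There is a random pair $(y,r')$ with $r'\in K_{s,x,y}$ and $\mathbb E[r'+\ell(y,\mu)e_t]\succ r$ for every $\mu\in M$.*

*(c) If $s$ has $T$ examples and $r\in K_s$, there is a random $h\in\mathcal H$ with $-\mathbb E\,\ell(y_u,h(x_u))>r_u$ for every $u\in[T]$.*

Both lemmas are proved in Appendix B. We now describe the adversary for $P^\infty$. Put $g'=g-\eta\mathbf 1$. By Lemma 3, $g'\in K_\varnothing$.

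The adversary keeps a modulus $N$ such that all coordinates in the residue class $i$ modulo $N$ are in the same position $\pi_i$. It also keeps certificates $r^i\in K_{\pi_i}$. Initially $N=1$ and $r^1=g'$. Let $\lambda\in[0,\infty]^T$ list the learner's losses in the completed rounds, with zeros elsewhere. The adversary maintains
$$\lambda+\frac1N\sum_{i=1}^Nr^i\ \ge\ g'.\tag{2}$$

Every move is a refinement of the classes. Suppose each class $i$ has a finitely supported distribution $p_i$, and let $q$ be a prime. Split class $i$ into its $q$ subclasses modulo $Nq$. Assign outcomes in the support of $p_i$ to these subclasses with frequencies $p_{i,q}$, chosen so that $p_{i,q}\to p_i$ as $q\to\infty$.

*Choosing an instance.* Take $p_i$ from Lemma 4(a). Its inequalities are strict, so (2) persists for large $q$. Play the resulting tuple of instances.

*Choosing a label.* Suppose the learner answers with $\mu$. Take $p_i$ from Lemma 4(b) with $M=\{\mu^{i,N}\}$, and let $\mathbf y$ be the resulting label of length $Nq$.

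If $|z|=k<q$, then $q$ is coprime to $k$, so $N$ and $Nq$ generate the same subgroup of $\mathbb Z/k\mathbb Z$. Thus $z$ has the same empirical distribution along each subclass as along its parent class. Losses are nonnegative, so
$$\ell(\mathbf y,\mu)\ \ge\ \frac1N\sum_{i=1}^N\ \mathbb E_{(y,r')\sim p_{i,q}}\int_{|z|<q}\ \operatorname*{avg}_{j\equiv i\ (\mathrm{mod}\ N)}\ell(y,z_j)\ d\mu(z).$$
By monotone convergence, the right side tends to $\frac1N\sum_i\mathbb E_{p_i}\ell(y,\mu^{i,N})$ as $q\to\infty$. The average of the new certificates tends to $\frac1N\sum_i\mathbb E_{p_i}r'$. By strictness in Lemma 4(b), (2) again persists for large $q$.

*Choosing a hypothesis.* After round $T$, refine once more using Lemma 4(c). For large $q$, this gives a hypothesis $\mathbf h$ of $P^\infty$ with $-\ell(\mathbf y_t,\mathbf h(\mathbf x_t))\ge\frac1N\sum_ir^i_t$ for all $t$. By (2), $\lambda_t\ge\ell(\mathbf y_t,\mathbf h(\mathbf x_t))+g'_t$ for all $t$. Hence $P^\infty$ shatters $g'$. ∎

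## 4 Determining the Minimax Regret

Define
$$\Lambda_T=\sup_{\gamma>0}\gamma\min\{T,\mathsf{ASM}_\gamma\}.$$
This is the regret forced by walking down a shattered tree of $P^\infty$ for at most $T$ rounds. Our main result says that no adversary does much better.

**Theorem 5 (Minimax Regret).** *Let $P$ be any problem with $R_1<\infty$, and let $T\ge1$.*

*(i) If the adversary can pass, then*
$$\Lambda_T\ \le\ R_T\ \le\ \inf_{\gamma>0}\gamma\,(T+\mathsf{ASM}_\gamma)\ \le\ 2\Lambda_T.$$

*(ii) In general,*
$$\Lambda_T\ \le\ \max_{0\le t\le T}R_t\ \le\ \int_0^\infty\min\{T,\mathsf{ASM}_\gamma\}\,d\gamma\ \le\ (1+\ln T)\Lambda_T.$$

*(iii) $P$ is online learnable if and only if $\mathsf{ASM}_\gamma<\infty$ for every $\gamma>0$.*

By Lemma 1(d), the regret of every admissible problem is thus determined within a factor of 2 by the amortized dimension of $P_\bot$. Part (i) also settles when regret is bounded. Letting $\gamma\to0$ in its upper bound and $T\to\infty$ in its lower bound gives
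$$\lim_{T\to\infty}R_T=\sup_{\gamma>0}\gamma\,\mathsf{ASM}_\gamma$$
whenever the adversary can pass.

The following examples, verified in Appendix C, show that amortization is needed and that the logarithm in (ii) cannot be removed. By *bit prediction* we mean binary classification with one instance and the two constant hypotheses.

**Proposition 6.**

*(i) For bit prediction, $\Lambda_T=R_T\sim\sqrt{T/(2\pi)}$, and $\mathsf{ASM}_\gamma\sim1/(2\pi\gamma^2)$ as $\gamma\to0$. Moreover, $\mathsf{SM}_\gamma(P^n)\le2.2\,n\ln(1/\gamma)$ for $\gamma<1$.*

*(ii) Some problem with bounded loss has the same SMdim as bit prediction at every scale $\gamma>0$, and has $R_T=1/2$ for all $T\geq1$.*

*(iii) Some problem with unbounded loss has $R_1\le1$ and $\mathsf{SM}_\gamma\le1$ at every scale, and has $R_T\ge3T/4-1/2$.*

*(iv) For the constant hypotheses under the squared loss on $[0,1]$, $\Lambda_T\le4$ while $R_T=\Theta(\ln T)$.*

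### 4.1 Proof of Theorem 5

By (1),
$$\Lambda_T=\max_{t\in[T]}tW_t^+,\qquad\int_0^\infty\min\{T,\mathsf{ASM}_\gamma\}\,d\gamma=\sum_{t=1}^TW_t^+.\tag{3}$$
Uniform weights give $tW_t\le R_t$. This proves the lower bound in (ii). With Lemma 1(c), it also proves the lower bound in (i). For the upper bounds, we decompose $\mathbf 1$ into copies of good weight vectors.

*Upper bound in (i).* We use a shifting argument familiar from subsymmetric bases (Lindenstrauss and Tzafriri, 1977, Section 3.a). Let $w\in\Delta_k$, extended by zero outside $[k]$. For $j=1-k,\dots,T-1$, define $v^j\in\mathbb R^T$ by $v^j_t=w_{t-j}$.

These $T+k-1$ vectors sum to $\mathbf 1$. By Lemma 1(b) and (c), each satisfies $R(v^j)\le R(w)$. Subadditivity and the infimum over $w$ give
$$R_T\le(T+k-1)W_k.$$
If $\mathsf{ASM}_\gamma$ is finite, take $k=\mathsf{ASM}_\gamma+1$. Then $W_k\le\gamma$ by (1), so $R_T\le\gamma(T+\mathsf{ASM}_\gamma)$.

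Finally, every $\gamma>W_T^+$ has $\mathsf{ASM}_\gamma<T$. The infimum in (i) is therefore at most $2TW_T^+\le2\Lambda_T$.

*Upper bound in (ii).* We claim that every problem satisfies
$$R_T\le W_1+\dots+W_T.\tag{4}$$
Fix $\epsilon>0$ and choose $w^k\in\Delta_k$ with $R(w^k)\le W_k+\epsilon$. Start with $v=\mathbf 1$ and $I=[T]$. For $k=T,T-1,\dots,1$, do the following.

1. Place $w^k$ on the $k$ coordinates of $I$, in order.
2. Subtract from $v$ the largest multiple $c_k\ge0$ of this vector that keeps $v\ge0$.
3. Remove from $I$ one coordinate at which $v$ vanishes.

The vector $v$ stays supported on $I$, with entries in $[0,1]$, and ends at zero. Hence $C_k=c_1+\dots+c_k$ is the mass of $v$ just before step $k$. It follows that $C_k\le k$ and $C_T=T$.

By Lemma 1(a) and (b), $R_T\le\sum_kc_kW_k+T\epsilon$. Since $W_k$ is nonincreasing, summation by parts gives
$$\sum_{k=1}^Tc_kW_k=\sum_{k<T}C_k(W_k-W_{k+1})+TW_T\le\sum_{k<T}k(W_k-W_{k+1})+TW_T=\sum_{k=1}^TW_k.$$
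This proves (4). Part (ii) follows from (4) at each horizon $t\le T$, from (3), and from $W_t^+\le\Lambda_T/t$.

*Part (iii).* We have $W_T\le R_T/T\le\frac1T\sum_{t\le T}W_t$, so $R_T/T$ and $W_T$ have the same limit. By (1), this limit is at most zero exactly when every $\mathsf{ASM}_\gamma$ is finite. ∎

## 5 Amortized SMdim and Finite Powers

The adversary of Section 3.1 uses more and more copies as play proceeds. For bounded losses, the number can be fixed in advance.

**Theorem 7 (Finite Powers).** *Suppose $\ell$ takes values in $[0,1]$. If $n$ is finite and $\mathsf{SM}_\gamma(P^n)\le d<T$ for integers $d$ and $T$, then*
$$W_T\ \le\ \gamma+3\sqrt{\frac{\ln\binom Td}{2n(T-d)}}.$$

The proof is in Appendix D. For $n=1$, the theorem and (4) recover the upper bound of Raman et al. (2023) up to constants. For $d=T-1$, it says that $P^n$ reaches depth $T$ at every positive scale below $W_T-3\sqrt{\ln T/(2n)}$. The intermediate choice $T=2d$ gives a number of copies that does not depend on the problem.

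**Corollary 8.** *If $\ell$ takes values in $[0,1]$ and $n\ge1/\gamma^2$, then*
$$\tfrac12\,\mathsf{ASM}_{4\gamma}\le\mathsf{SM}_\gamma(P^n)\le\mathsf{ASM}_\gamma.$$

*Proof.* Only the left inequality is new. Let $d=\mathsf{SM}_\gamma(P^n)$, which we may assume finite. If $d=0$, Theorem 7 gives $W_1\le\gamma$. Otherwise it gives $W_{2d}\le\gamma+3\sqrt{\ln2/n}<4\gamma$. In both cases, (1) completes the proof. ∎

By Proposition 6(i), the left inequality requires $n=\Omega\big(1/(\gamma^2\ln(1/\gamma))\big)$ already for bit prediction.

As an application, take a class of Littlestone dimension $1\leq L<\infty$ over a finite label space, with the 0-1 loss. Its regret is $\Theta(\min\{T,\sqrt{LT}\})$ (Daniely et al., 2011; Ashkezari and Ben-David, 2026). The adversary can pass, so Section 4.1 gives $TW_T\le R_T\le2TW_T$. By (1) and Corollary 8, the $n$-output problem with normalized Hamming loss has
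$$\mathsf{SM}_\gamma(P^n)=\Theta(L/\gamma^2)$$
whenever $\gamma$ is below a universal constant and $n\ge1/\gamma^2$. A single copy has dimension $L$ at these scales. Amortization thus turns the realizable mistake bound into the number of rounds needed for average regret $\gamma$.

Like the SMdim, the amortized dimension is defined by trees of infinite width, and we do not claim that it is easy to compute. We also leave two quantitative points open.

> What is the best constant in $R_T\le2\Lambda_T$ when the adversary can pass? For which unbounded losses do finite powers already characterize learnability?

## A Proof of Lemma 1

Fix any $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and $h_0\in\mathcal H$.

For (b), a learner for the shorter vector can ignore the rounds of weight zero. A learner for the longer vector can be fed $(x_0,y_0)$ in those rounds.

For (a), homogeneity is immediate. Given learners for $w$ and $w'$ that output $\mu_t$ and $\mu'_t$, play $(w_t\mu_t+w'_t\mu'_t)/(w_t+w'_t)$, or any measure if the denominator vanishes. This proves subadditivity. Together with (b), it gives $R(w)\le\|w\|_1R_1$. The constant stream gives $R(w)\ge-\|w\|_1\ell(y_0,h_0(x_0))$.

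For (c), take a learner for $w$, and suppose coordinate $u$ is set to zero. For each $y$ in the support of $p$, run the learner with example $u$ replaced by $(x_0,y)$. Play the $p$-mixture of these runs.

The measure $\mu_u$ is the same in all runs, so $\mathbb E_{y\sim p}[\ell(y,\mu_u)-\ell(y,h(x_0))]=0$ for every $h$. Hence the new weighted regret against $h$ equals the $p$-average of the $w$-weighted regrets of the runs against $h$.

For (d), suppose a learner has regret at most $\rho$ on all streams of length $T$. Take a shorter stream and a hypothesis $h$. By admissibility, the stream can be extended to length $T$ so that each new round contributes at least $-\epsilon$ to the regret against $h$. Letting $\epsilon\to0$ shows that the regret is at most $\rho$ on shorter streams too, so $R_T$ is nondecreasing.

Running this learner and forgetting the rounds labeled $\bot$ gives $R_T(P_\bot)\le R_T(P)$. The reverse inequality is clear. ∎

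## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fixing $h_0$ and continuing every position with $x_0$ and $y_0$ shows that $U_\pi(w)>-\infty$. Let $m(x,y)=\inf_h\ell(y,h(x))\ge0$. For every $x$, we have $\inf_\mu\sup_y[\ell(y,\mu)-m(x,y)]\le R_1$. Backward induction therefore gives
$$U_\pi(w)\le R_1\sum_{u>t}w_u-\sum_{u\le t}w_u\,m(x_u,y_u),$$
which implies the first claim.

Each $U_\pi$ is positively homogeneous and subadditive, again by backward induction. Suprema preserve both properties, and the infimum over $\mu$ is handled by the mixture used for Lemma 1(a). Thus $U_\pi$ is finite and convex on the open orthant, and it has a subgradient $g$ at $w$. By homogeneity, $\langle w,g\rangle=U_\pi(w)$ and $\langle v,g\rangle\le U_\pi(v)$ for all $v\succ0$. The vectors $g-\delta\mathbf 1$ with $\delta>0$ are certificates, which proves the second claim.

For the third, let the learner choose at each position a measure within $\epsilon$ of the infimum defining $U_{s,x}(w)$. Then
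$$w_t\,\ell(y_t,\mu_t)+U_{s,x_t,y_t}(w)\le U_s(w)+\epsilon.$$
Summing over the rounds gives $R(w)\le U_\varnothing(w)+T\epsilon$. ∎

*Proof of Lemma 4.* We use the following fact about a nonempty set $C$ and a point $r$ in Euclidean space.

> If $\sup_{c\in C}\langle v,c\rangle>\langle v,r\rangle$ for every nonzero $v\ge0$, then some finite convex combination of points of $C$ is $\succ r$.

Indeed, otherwise a hyperplane separates the convex hull of $C$ from the open set $\{c:c\succ r\}$. Its normal $v$ is nonnegative and violates the hypothesis.

Let $\delta>0$ witness that $r$ is a certificate. For (a), take $C=\bigcup_xK_{s,x}$. For (c), take
$$C=\big\{(-\ell(y_u,h(x_u)))_{u\le T}:h\in\mathcal H\big\}.$$
In both cases, $\sup_{c\in C}\langle w,c\rangle=U_s(w)$ for $w\succ0$. For nonzero $v\ge0$ and $\theta>0$, it follows that
$$\langle v+\theta\mathbf 1,r+\delta\mathbf 1\rangle\le U_s(v+\theta\mathbf 1)\le\sup_{c\in C}\langle v,c\rangle+\theta\,U_s(\mathbf 1).$$
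Letting $\theta\to0$ verifies the hypothesis of the fact.

For (b), write $M=\{\mu_1,\dots,\mu_k\}$. We work in $\mathbb R^{T-1+k}$, with coordinate $t$ replaced by $k$ new coordinates. Let $\tilde r$ be $r$ with $r_t$ repeated $k$ times. Form $C$ by choosing $y\in\mathcal Y$, $r'\in K_{s,x,y}$ and real numbers $b_j\le\ell(y,\mu_j)$, and replacing $r'_t$ by $(r'_t+b_1,\dots,r'_t+b_k)$.

Let $\tilde v\ge0$ be nonzero, with new coordinates $\alpha_1,\dots,\alpha_k$. Let $v\in\mathbb R^T$ agree with $\tilde v$ outside coordinate $t$, and put $v_t=\sum_j\alpha_j$. Then
$$\sigma:=\sup_{c\in C}\langle\tilde v,c\rangle=\sup_y\ \sup_{r'\in K_{s,x,y}}\Big[\sum_j\alpha_j\,\ell(y,\mu_j)+\langle v,r'\rangle\Big].$$
Since $U_{s,x}(\mathbf 1)<\infty$, there is a measure $\mu_0$ with
$$B:=\sup_y\,[\ell(y,\mu_0)+U_{s,x,y}(\mathbf 1)]<\infty.$$
Use the measure $(\sum_j\alpha_j\mu_j+\theta\mu_0)/(v_t+\theta)$ in the definition of $U_{s,x}(v+\theta\mathbf 1)$. By Lemma 3,
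$$\langle v+\theta\mathbf 1,r+\delta\mathbf 1\rangle\le U_{s,x}(v+\theta\mathbf 1)\le\sigma+\theta B.$$
Letting $\theta\to0$ gives $\sigma>\langle v,r\rangle=\langle\tilde v,\tilde r\rangle$. The fact yields a convex combination of points of $C$ that is $\succ\tilde r$. Its coefficients define the required law of $(y,r')$. ∎

## C Proof of Proposition 6

All four problems have a single instance.

**(i)** Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Cover (1965) showed that $R_T=\frac12\mathbb E|\sum_t\sigma_t|$. Uniformly random labels give $R(w)\ge\frac12\mathbb E|\sum_tw_t\sigma_t|$. The right side is convex and symmetric in $w$, so uniform weights minimize it on $\Delta_T$. Hence $W_T=R_T/T\sim1/\sqrt{2\pi T}$, and the first claims follow from (1) and (3).

For $P^n$, let the learner keep a convex body, initially $[0,1]^n$, and play the product measure whose mean is the centroid $c$. The function $f_{\mathbf y}(v)=\frac1n\|\mathbf y-v\|_1$ is affine and nonconstant on the cube, and the learner's loss is $f_{\mathbf y}(c)$. After seeing $\mathbf y$, the learner keeps the part where $f_{\mathbf y}(v)\le f_{\mathbf y}(c)$.

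By Grünbaum (1960), a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. If $h\in\{0,1\}^n$ beats the learner by $\gamma$ in each of $d$ rounds, every point of the cube with $\|v-h\|_\infty\le\gamma$ survives. Thus $\gamma^n\le(1-1/e)^d$, which gives $d\le2.2\,n\ln(1/\gamma)$.

**(ii)** Bit prediction has dimension 1 for $\gamma\le1/2$ and dimension 0 for $\gamma>1/2$. Now let $\mathcal Y=[0,1]$, let the predictions be finite lists of labels with the Borel $\sigma$-algebra, and let the hypotheses be the lists of length one. Put $\ell(y,z)=1/2$ if $y\notin z$, and $\ell(y,z)=0$ otherwise.

The learner who lists all past labels is beaten by any one hypothesis in at most one round. So $\mathsf{SM}_\gamma\le1$ and $R_T\le1/2$. Under any measure, only countably many labels are listed with positive probability. Choosing another label in the first round and repeating it shows that $R_T\ge1/2$, and that $\mathsf{SM}_\gamma\ge1$ for $\gamma\le1/2$. No margin above $1/2$ is possible.

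**(iii)** Let $\mathcal Z=\{1,2,\mathrm{safe}\}$, with hypotheses 1 and 2. The label 0 charges 1 to the safe prediction and nothing to the others. For $j\in\{1,2\}$ and $M\in\mathbb N$, the label $(j,M)$ charges $M$ to $j$ and nothing to the others. Playing safe shows that $R_1\le1$. Playing 1 and then 2 shows that $\mathsf{SM}_\gamma\le1$.

Take $M=4T$ and draw labels independently, with probability $1/M$ on each of $(1,M)$ and $(2,M)$ and the rest on 0. Every learner has expected total loss at least $T(1-2/M)=T-1/2$. If $N_j$ counts the labels $(j,M)$, the best hypothesis has expected loss
$$M\,\mathbb E\min\{N_1,N_2\}\le M\,\mathbb E[N_1N_2]\le T^2/M=T/4.$$

**(iv)** The rate $R_T=\Theta(\ln T)$ is classical (Takimoto and Warmuth, 2000), and randomization does not help because the loss is convex. Let $m_t$ be the $w$-weighted mean of $y_1,\dots,y_t$, with $m_0=0$. By the update formula for a weighted variance, predicting $m_{t-1}$ has weighted regret
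$$\sum_{t=1}^T\frac{w_t^2}{w_1+\dots+w_t}\,(y_t-m_{t-1})^2.$$
With the linear weights $w_t=t$, as in Lacoste-Julien et al. (2012), this is at most $2T$. Normalizing gives $W_T\le4/(T+1)$, so $\Lambda_T\le4$ by (3). ∎

## D Proof of Theorem 7

We start with a version of the expert covers of Hanneke et al. (2023) and Raman et al. (2023).

**Lemma 9.** *Suppose a problem $Q$ has $\mathsf{SM}_\gamma(Q)\le d<T$. There are learners indexed by the $d$-element sets $S\subseteq[T]$, with outputs $\mu^S_t$, that have the following property. For every stream and every hypothesis $h$, some $S$ satisfies*
$$\ell(y_t,\mu_t^S)<\ell(y_t,h(x_t))+\gamma\qquad\text{for all }t\notin S.$$

*Proof.* Games of finite length are determined, by backward induction. Since no tree of depth $d+1$ is shattered, there is a learner $\mathcal B$ that no hypothesis can beat by at least $\gamma$ in each of its first $d+1$ rounds. Let learner $S$ run $\mathcal B$ while remembering only the examples from rounds in $S$.

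Given the stream and $h$, build a set $S_0$ by scanning the rounds in order. Add round $t$ whenever $h$ beats $\mathcal B$ by at least $\gamma$ in that round, where $\mathcal B$ remembers only the rounds added so far. Then $|S_0|\le d$.

Form $S$ by adding the last $d-|S_0|$ rounds outside $S_0$. For $t\notin S$, we have $S\cap[t-1]=S_0\cap[t-1]$, which gives the claim. ∎

Apply Lemma 9 to $P^n$. Put $J=\binom Td$ and $m=T-d$. We may assume $W_T>0$, and we fix $0<\beta<W_T\le1$. By Lemma 3, $\beta\mathbf 1\in K_\varnothing$. We construct a random stream that is hard for all $J$ learners at once. The device of dualizing only against a finite family of experts is also used by Ashkezari and Ben-David (2026).

**The random stream.** Each copy $i\in[n]$ holds a certificate $r^i$, initially $\beta\mathbf 1$, and a vector $a^i$, initially zero. Round $t$ has two steps.

1. Independently in each copy, draw an instance and a new certificate using Lemma 4(a).
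2. Let $M_i$ be the set of $i$-th marginals of the $J$ measures $\mu^S_t$. Independently in each copy, draw a label $y^i_t$ and a new certificate using Lemma 4(b) with $M_i$. Set $a^i_t=\min_{\mu\in M_i}\mathbb E\,\ell(y^i_t,\mu)$, where the expectation is over this draw.

After round $T$, draw hypotheses $h^i$ independently using Lemma 4(c). Replace $r^i$ by the vector $(-\ell(y^i_t,h^i(x^i_t)))_{t\le T}$. The whole probability space is finite.

**Concentration of the certificates.** Put $\rho^i=a^i+r^i$. At every step, given the past, the new vectors $\rho^1,\dots,\rho^n$ are independent. By Lemma 4, each has conditional mean at least its old value.

Letting $w\to e_u$ in Lemma 3, and using $R_1\le1$, shows that a certificate has $r_u\le0$ in completed rounds and $r_u\le1$ in the others. Hence $\rho^i\le\mathbf 1$ throughout. At the end, $\rho^i\in[-1,1]^T$.

For $\theta>0$, let $\psi(u)=\cosh\theta-u\sinh\theta$. This function is affine, decreasing and positive for $u\le1$. For each fixed $t$, the product $\prod_i\psi(\rho^i_t)$ is therefore a supermartingale over the steps.

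Convexity gives $e^{-\theta u}\le\psi(u)$ on $[-1,1]$. Hoeffding's lemma, applied to a random sign with mean $\beta$, gives $\psi(\beta)\le e^{-\theta\beta+\theta^2/2}$. After rescaling $\theta$, the final average $\bar\rho_t=\frac1n\sum_i\rho^i_t$ thus satisfies
$$\mathbb E\,e^{\theta(\beta-\bar\rho_t)}\le e^{\theta^2/(2n)}\qquad\text{for all }\theta>0.\tag{5}$$

**Concentration of the learners.** Put $\xi^S_t=\frac1n\sum_ia^i_t-\ell(\mathbf y_t,\mu^S_t)$. Condition on everything before the labels of round $t$ are drawn. Then $\xi^S_t$ is an average of $n$ independent variables, each with nonpositive mean and with range of length at most one. Hoeffding's lemma, applied round by round, gives
$$\mathbb E\exp\Big(\theta\sum_{t\notin S}\xi^S_t\Big)\le e^{m\theta^2/(8n)}$$
for each $S$. By Jensen's inequality and a sum over $S$,
$$\mathbb E\max_S\frac1m\sum_{t\notin S}\xi^S_t\le\inf_{\theta>0}\Big(\frac{\ln J}{m\theta}+\frac{\theta}{8n}\Big)=\sqrt{\frac{\ln J}{2nm}}.\tag{6}$$

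**Conclusion.** Let $S^*$ be the set given by Lemma 9 for the random stream and the hypothesis $\mathbf h=(h^1,\dots,h^n)$. For $t\notin S^*$,
$$\bar\rho_t-\xi^{S^*}_t=\ell(\mathbf y_t,\mu^{S^*}_t)-\ell(\mathbf y_t,\mathbf h(\mathbf x_t))<\gamma.$$
Writing $D=\frac1m\sum_{t\notin S^*}(\beta-\bar\rho_t)$, we obtain
$$\beta-\gamma<D+\frac1m\sum_{t\notin S^*}\xi^{S^*}_t.\tag{7}$$
By Jensen's inequality and (5),
$$e^{\theta\,\mathbb ED}\le\frac1m\sum_{t=1}^T\mathbb E\,e^{\theta(\beta-\bar\rho_t)}\le\frac Tm\,e^{\theta^2/(2n)}.$$
Optimizing over $\theta$ and using $J=\binom Tm\ge(T/m)^m$ gives
$$\mathbb ED\le\sqrt{\frac{2\ln(T/m)}n}\le2\sqrt{\frac{\ln J}{2nm}}.$$
Taking expectations in (7) and applying (6) yields $\beta\le\gamma+3\sqrt{\ln J/(2nm)}$. Letting $\beta$ increase to $W_T$ proves the theorem. ∎
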